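# A midpoint proof of the contraction theorem for FitzHugh-Nagumo neurons and affinely coupled networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short algebraic proof is given of the theorem of Bin, Cecconi and Marconi on FitzHugh-Nagumo networks with affine voltage coupling. The theorem assumes positive margins $\mu_i$ such that $\operatorname{diag}(\mu)$ minus the symmetric part of the coupling matrix is positive definite. It states that two responses to the same input approach each other exponentially, in a weighted Euclidean metric, while they share a convex subset of the set where all voltages satisfy $v_i^2\ge 1+\mu_i$. The new proof expands the cubic nonlinearity about the midpoint of the two responses and reads the conclusion from one energy identity. The original regions, metric and rate are retained, and only the midpoint is required to satisfy the voltage bounds. The same identity gives a dwell-time estimate for networks and shows that the rate is optimal for this metric and these regions.

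## 1 Introduction

A neuron is reliable when it answers repetitions of a stimulus with nearly the same spike times (Mainen and Sejnowski 1995). In a deterministic model, different trials are solutions with a common input and different initial states. Reliability can therefore be studied through the decay of the distance between solutions, which is the subject of *contraction analysis* (Lohmiller and Slotine 1998).

Bin et al. (2025) took this approach to the FitzHugh-Nagumo (FHN) model. Their main result, Theorem 2, gives $2^n$ contraction regions and an explicit rate for a network of $n$ affinely coupled neurons, under a matrix inequality relating the regions to the coupling. Their Theorem 1 is the case of one uncoupled neuron. The proof, in their Appendices A and D, is the only one known to the present author. It is differential: *(i)* the state is reordered and the block Jacobian is computed; *(ii)* a Lyapunov matrix inequality is established throughout the region; *(iii)* Hadamard's lemma is used to integrate this inequality along the segment joining two solutions; *(iv)* the resulting scalar inequality is integrated in time.

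In this paper, steps *(i)–(iii)* are replaced by subtracting the equations of the two solutions and expanding the cubes about their midpoint. The derivative of the squared distance becomes a quadratic form determined by the midpoint, minus a sum of fourth powers. The hypotheses bound the quadratic form directly, and the fourth powers are discarded. The result is also stronger than the original, because the two solutions may leave the region as long as their midpoint stays in it.

Energy computations of this kind have clear precedents. The weighting that cancels the voltage-recovery cross terms is used for the FHN model by Steur et al. (2009, Proposition 2.4). Orange and Verdière (2011, Section 4.1) apply it to differences of FHN states. The resulting inequality is of the *QUAD*, or one-sided Lipschitz, type discussed by DeLellis et al. (2011). The closest precedent is Appendix B of Bin et al. (2025). There, the squared distance for one neuron is differentiated using $v^3-v'^3=(v-v')(v^2+vv'+v'^2)$, in order to prove a separate integral criterion. The present proof carries that computation to networks and writes it in midpoint variables. These variables remove the product $vv'$, so that neither a discussion of the signs of the voltages nor a mean value argument is needed. No novelty is claimed for the metric or for the binomial expansion itself.

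Section 2 fixes the contraction notions and presents the expansion for one neuron. Section 3 states the network theorem, Section 4 draws two further consequences, and Section 5 discusses the scope of the argument. The entire proof of the main theorem is in Appendix A.

Regarding notation, $|\cdot|$ is the Euclidean norm and $\operatorname{diag}(\mu)$ is the diagonal matrix with entries $\mu_i$. The extreme eigenvalues of a symmetric matrix $M$ are $\lambda_{\min}(M)$ and $\lambda_{\max}(M)$, and $M\succ0$ means that $M$ is positive definite. A dot denotes a time derivative, while a prime labels a second solution.

## 2 Contraction and Midpoints

### 2.1 Contraction Notions

Inputs are measurable and locally essentially bounded. Solutions are locally absolutely continuous and satisfy their equations almost everywhere. Any two solutions being compared have the same input.

Following Bin et al. (2025), a system is called *contractive* on a convex set $S$, with respect to a metric $d$ and with *rate* $\lambda>0$, if

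$$
d(x(t_1),x'(t_1))\le e^{-\lambda(t_1-t_0)}\,d(x(t_0),x'(t_0)) \tag{1}
$$

whenever $t_0\le t_1$ and the solutions $x,x'$ both lie in $S$ throughout $[t_0,t_1]$. The *midpoint* of the two solutions is the curve $(x+x')/2$. It need not be a solution itself.

### 2.2 Midpoint Contraction of FitzHugh-Nagumo Models

A single FHN neuron (FitzHugh 1961) has state $x=(v,w)\in\mathbb R^2$ and obeys

$$
\dot v=v-\tfrac13v^3-w+u,\qquad \dot w=\varepsilon(v-bw+a), \tag{2}
$$

where $u$ is the input, $\varepsilon,b>0$, and $a\in\mathbb R$. Distances are measured by

$$
d(x,x')^2=\tfrac12(v-v')^2+\tfrac1{2\varepsilon}(w-w')^2. \tag{3}
$$

If two voltages are written as $v=m+p/2$ and $v'=m-p/2$, the binomial formula gives

$$
\tfrac13\left(v^3-v'^3\right)=m^2p+\tfrac1{12}p^3. \tag{4}
$$

Both terms on the right have the sign of $p$. The cubic nonlinearity thus damps the voltage difference with gain at least $m^2$, whereas the linear term in (2) amplifies it with gain $1$. This leads to the following statement.

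**Theorem 1.** *Let $\mu>0$. Two solutions of (2) satisfy (1), in the metric (3) and with $\lambda=\min\{\mu,b\varepsilon\}$, if their mean voltage $m=(v+v')/2$ satisfies $m^2\ge1+\mu$ throughout $[t_0,t_1]$. In particular, (2) is contractive with this rate on each of the half-planes $v\le-\sqrt{1+\mu}$ and $v\ge\sqrt{1+\mu}$.*

Theorem 1 is a special case of Theorem 2 below, and its last assertion is Theorem 1 of Bin et al. (2025). The first assertion covers additional pairs of states. For $\mu=1/2$, for example, the voltages $v=-1/2$ and $v'=-2$ have $m^2=25/16>1+\mu$, although $v$ lies in neither half-plane.

## 3 Midpoint Contraction of Affinely Coupled Networks

For $i=1,\dots,n$, let the $i$th neuron obey

$$
\begin{aligned}
\dot v_i&=v_i-\tfrac13v_i^3-w_i+\gamma_iu+\sum_{j=1}^nk_{ij}(v_j+c_j),\\
\dot w_i&=\varepsilon_i(v_i-b_iw_i+a_i).
\end{aligned} \tag{5}
$$

Here $\varepsilon_i,b_i>0$, and all other coefficients are arbitrary real numbers. This includes the parameter range of Bin et al. (2025). Set $K=(k_{ij})$ and $K_{\rm sym}=(K+K^\top)/2$. The network state is $x=(v_1,w_1,\dots,v_n,w_n)$, and the metric is given by

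$$
d(x,x')^2=\frac12\sum_{i=1}^n\left((v_i-v_i')^2+\frac{(w_i-w_i')^2}{\varepsilon_i}\right). \tag{6}
$$

For $\mu\in(0,\infty)^n$, define

$$
\begin{aligned}
C(\mu)&=\{x\in\mathbb R^{2n}\mid v_i^2\ge1+\mu_i\text{ for all }i\},\\
\lambda(\mu)&=\min\{\lambda_{\min}(\operatorname{diag}(\mu)-K_{\rm sym}),\ b_1\varepsilon_1,\dots,b_n\varepsilon_n\}.
\end{aligned}
$$

**Theorem 2.** *Suppose that $\mu\in(0,\infty)^n$ satisfies*

$$
\operatorname{diag}(\mu)-K_{\rm sym}\succ0. \tag{7}
$$

*Two solutions of (5) satisfy (1), in the metric (6) and with $\lambda=\lambda(\mu)>0$, if their midpoint lies in $C(\mu)$ throughout $[t_0,t_1]$. In particular, (5) is contractive with rate $\lambda(\mu)$ on every convex subset of $C(\mu)$.*

The proof is given in Appendix A. The last assertion is Theorem 2 of Bin et al. (2025), with the same matrix condition, metric, regions and rate. The set $C(\mu)$ is the disjoint union of their $2^n$ convex contraction regions,

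$$
C_\sigma(\mu)=\{x\in\mathbb R^{2n}\mid\sigma_iv_i\ge\sqrt{1+\mu_i}\text{ for all }i\},\qquad\sigma\in\{-1,1\}^n.
$$

## 4 Implications for Reliability

The following two results come from the identity used in Appendix A. Neither is needed to prove Theorem 2.

### 4.1 Dwell Time

During spiking, the midpoint of two responses may enter and leave $C(\mu)$. Net contraction can still be certified from the time it spends there.

**Proposition 1.** *Let $\mu\in(0,\infty)^n$ satisfy (7), and set $\kappa=\max\{0,\,1+\lambda_{\max}(K_{\rm sym})\}$. For two solutions of (5) on $[t_0,t_1]$, let $\Delta$ be the Lebesgue measure of the set of times at which their midpoint lies in $C(\mu)$. Then, in the metric (6),*

$$
d(x(t_1),x'(t_1))\le e^{\kappa(t_1-t_0)-(\kappa+\lambda(\mu))\Delta}\,d(x(t_0),x'(t_0)).
$$

The proof is given in Appendix B. For one uncoupled neuron, $\kappa=1$, and $\Delta$ is at least the time that the two solutions spend in a common contraction region. Proposition 2 of Bin et al. (2025) is therefore included.

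### 4.2 Optimality of the Rate

Discarding the fourth powers causes no loss in the uniform contraction rate.

**Proposition 2.** *Fix an input, $\mu\in(0,\infty)^n$, and $\sigma\in\{-1,1\}^n$. If (5) is contractive on $C_\sigma(\mu)$ in the metric (6) with rate $\ell>0$, then $\ell\le\lambda(\mu)$. In particular, (7) holds.*

The proof is given in Appendix C. For the metric (6), condition (7) is thus necessary and sufficient for contractivity on any one of the regions $C_\sigma(\mu)$.

## 5 Discussion

The contraction theorem for affinely coupled FHN networks has been reduced to the expansion (4) and one differentiation of the squared distance. The original proof is also elementary. The simplification consists in removing the Jacobian, the change of coordinates and the integration along segments, and in treating neurons and networks by one computation. Convexity is needed only to place the midpoint in $C(\mu)$.

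The argument relies on the cubic form of the nonlinearity, whereas the differential method applies to general smooth models. The optimality statement concerns only the metric (6). Finally, as in the original theorem, the hypotheses concern where the trajectories are, and the theorem does not identify the inputs that keep them there.

## Appendix A. Proof of Theorems 1 and 2

Let $x,x'$ be solutions of (5), and set

$$
p=v-v',\qquad q=w-w',\qquad m=\tfrac12(v+v'),
$$

where $v=(v_i)_i$ and $w=(w_i)_i$. Subtracting the equations removes the input and the constant terms. By (4), almost everywhere,

$$
\dot p_i=(1-m_i^2)p_i-\tfrac1{12}p_i^3-q_i+(Kp)_i,\qquad \dot q_i=\varepsilon_i(p_i-b_iq_i).
$$

Let $V=d(x,x')^2=\frac12\sum_i(p_i^2+q_i^2/\varepsilon_i)$. In $\dot V=\sum_i(p_i\dot p_i+q_i\dot q_i/\varepsilon_i)$ the products $p_iq_i$ cancel, and $p^\top Kp=p^\top K_{\rm sym}p$. Hence

$$
\dot V=p^\top K_{\rm sym}p-\sum_i(m_i^2-1)p_i^2-\sum_ib_iq_i^2-\frac1{12}\sum_ip_i^4. \tag{8}
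$$

If the midpoint lies in $C(\mu)$ on $[t_0,t_1]$, then $m_i^2-1\ge\mu_i$ there. By the definition of $\lambda(\mu)$,

$$
\dot V\le-p^\top\big(\operatorname{diag}(\mu)-K_{\rm sym}\big)p-\sum_i(b_i\varepsilon_i)\frac{q_i^2}{\varepsilon_i}\le-2\lambda(\mu)V. \tag{9}
$$

The absolutely continuous function $e^{2\lambda(\mu)t}V(t)$ is therefore nonincreasing on $[t_0,t_1]$, and taking square roots gives (1). If $x$ and $x'$ lie in a convex subset of $C(\mu)$, then so does their midpoint. This proves Theorem 2, and Theorem 1 is the case $n=1$, $K=0$, $\gamma_1=1$. ∎

## Appendix B. Proof of Proposition 1

Identity (8) holds wherever the midpoint is, and it gives

$$
\dot V\le|p|^2+p^\top K_{\rm sym}p\le\kappa|p|^2\le2\kappa V.
$$

Let $\chi$ be the indicator function of the closed set of times at which the midpoint lies in $C(\mu)$. Since (9) holds at almost all such times, $\dot V\le2gV$ almost everywhere, with $g=\kappa-(\kappa+\lambda(\mu))\chi$. Thus $V(t)\exp\big(-2\int_{t_0}^tg\big)$ is nonincreasing. The claim follows because $\int_{t_0}^{t_1}g=\kappa(t_1-t_0)-(\kappa+\lambda(\mu))\Delta$. ∎

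## Appendix C. Proof of Proposition 2

Fix an interior point $z$ of $C_\sigma(\mu)$, with voltage vector $\bar m$. Fix also $\xi\in\mathbb R^{2n}$, with voltage part $\bar p$ and recovery part $\bar q$. For small $h>0$, the solutions starting from $z\pm h\xi/2$ at time $t_0$ exist and remain in $C_\sigma(\mu)$ for a positive time. During that time, $V(t)\le e^{-2\ell(t-t_0)}V(t_0)$.

The right-hand side of (8) is continuous in time, so $V$ is continuously differentiable. It follows that $\dot V(t_0)\le-2\ell V(t_0)$. Substitute (8), with $p=h\bar p$, $q=h\bar q$ and $m=\bar m$, and divide by $h^2$. Letting first $h\to0$ and then $\bar m_i\to\sigma_i\sqrt{1+\mu_i}$ for every $i$ yields

$$
\bar p^\top\big(\operatorname{diag}(\mu)-K_{\rm sym}\big)\bar p+\sum_ib_i\bar q_i^{\,2}\ \ge\ \ell\sum_i\left(\bar p_i^{\,2}+\frac{\bar q_i^{\,2}}{\varepsilon_i}\right)
$$

for all $\bar p,\bar q\in\mathbb R^n$. Taking $\bar q=0$ gives $\lambda_{\min}(\operatorname{diag}(\mu)-K_{\rm sym})\ge\ell>0$, which implies (7). Taking $\bar p=0$ and $\bar q$ equal to the $i$th coordinate vector gives $b_i\varepsilon_i\ge\ell$. Hence $\ell\le\lambda(\mu)$. ∎
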